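# Loop corrections as rigorous bounds on the Ising critical temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density Consistency (DC) corrects the Bethe approximation by treating cavity correlations as Gaussian. For the Ising model on $\mathbb Z^d$ it predicts the critical point from a single lattice integral, with high accuracy but no control of the error. We ask whether a true inequality of the same accuracy lies behind it, and show that one does. The inequality holds in the whole paramagnetic phase for every $d\ge3$. It gives an explicit upper bound on $\beta_c$, built from the same integral, for which the expansion of $(d\beta)^{-1}$ agrees with DC and with the Fisher–Gaunt series through order $d^{-4}$. On the cubic lattice, a refinement that can be checked by hand gives $\beta_c<0.22618$. The best previous bound, obtained with computer assistance, was $0.22940$, and simulations give $0.22165$.

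***Introduction.*** The critical point of a lattice spin model can rarely be computed, and one has to choose between accurate approximations and rigorous bounds. Many approximations start from the Bethe–Peierls scheme and restore some of the correlations carried by loops, through plaquettes [3] or through cavity correlations [2]. The DC scheme of Braunstein, Catania and Dall'Asta [1] does so with a multivariate Gaussian. On the hypercubic lattice its critical value $\beta_p$ reproduces the $1/d$ series of Fisher and Gaunt [4] through fourth order, two orders beyond [2,3].

Rigorous bounds are much less accurate. Lower bounds on $\beta_c$ come from self-avoiding walks [5], and the classical upper bound comes from the infrared bound of Fröhlich, Simon and Spencer [6]. Hara, Slade and Sokal [7, Sec. 6.4] pointed out the problem of proving upper bounds as good as the Fisher–Gaunt series. Recently Qiu [8] sharpened the infrared constant and obtained $\beta_c<0.23071$ in closed form for $d=3$. With computer-verified certificates, the same work reaches $0.21642<\beta_c<0.22940$.

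Here we ask whether the Gaussian treatment of the cavity can be turned into a bound without losing its accuracy. The paramagnetic DC solution takes the covariance to be that of a nearest-neighbour Gaussian field, and it also takes the cavity distribution to be Gaussian. We replace both assumptions by inequalities. When the cavity is formed by removing a site, rather than an edge, the two inequalities point in the same direction.

***The Model.*** Consider spins $\sigma_u=\pm1$ on $\mathbb Z^d$, $d\ge3$, with nearest-neighbour coupling $1$, zero field and inverse temperature $0<\beta<\beta_c$. Averages $\langle\cdot\rangle$ refer to the limit of boxes with free boundary conditions. Write

$$t=\tanh\beta,\qquad c=\langle\sigma_0\sigma_{e_1}\rangle,\qquad S=\sum_{u\sim0}\sigma_u .$$

On a tree $c=t$, so $c-t$ measures the effect of loops.

Let $C(k)=\sum_{j=1}^d\cos k_j$. For $z\ge d$ define

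$$B(z)=\int_{[-\pi,\pi]^d}\frac{dk}{(2\pi)^d}\frac1{z-C(k)},\qquad c_G(z)=\frac1d\Big(z-\frac1{B(z)}\Big).\tag{1}$$

The Gaussian field with Fourier covariance $[B(z)(z-C)]^{-1}$ has unit variance, neighbour correlation $c_G(z)$ and coupling $K=B(z)/2$. By Cauchy–Schwarz $-B'>B^2$, so $c_G$ decreases strictly from $p=c_G(d)$ to $0$. We may therefore regard $K$ as a function $K(c)$ on $(0,p]$. The number $p$ is the return probability of simple random walk. In the notation of [1], $z=-d/r$, $c_G=k_d(r)$ and $p=1-1/x_d$.

***A one-sided Density Consistency.*** At zero magnetization the DC equations of [1] reduce to

$$K(c)=K_{DC}(\beta,c):=\beta+\frac c{1-c^2}-\operatorname{atanh}c ,\tag{2}$$

which is also the form of the Sessak–Monasson relation [9]. The solution ends at $c=p$, and this defines $\beta_p$. The exact model obeys the following counterpart of (2).

**Theorem 1.** *For $d\ge3$ and $0<\beta<\beta_c$, one has $t<c\le p$ and*

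$$\frac1{2K(c)}\le\Gamma(\beta,c):=\coth2\beta-c-\kappa\,\frac{(c-t)^2}{c},\qquad \kappa=\frac{2d-3}{2d-2}\big[1-d(c-t)\sinh2\beta\big].\tag{3}$$

The proof (Appendix A) bounds $\langle S^2\rangle$ from both sides. Reflection positivity shows that it is at least its Gaussian value at the same $c$. Removing the origin expresses it exactly through the $d$ pairs of Lee–Yang zeros of the cavity field. Finally, Wick's rule is an upper bound in the cavity, and this forces the zeros to be spread out.

The combination $\coth2\beta-c$ is Qiu's infrared constant [8], reached here by another route. The last term of (3) comes from the spread of the zeros, and it supplies the accuracy of DC.

The series for $d=3$ give a check. The known free energy [14] yields $c=t+4t^3+40t^5+456t^7+O(t^9)$, and (1) yields $K(c)=c-3c^3+5c^5+69c^7+O(c^9)$. Hence

$$K(c)\ \text{ and }\ \frac1{2\Gamma}\ \text{ both equal }\ t+t^3+9t^5+121\,t^7+O(t^9),$$

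whereas $K_{DC}$ has $129$ in place of $121$. Thus the prefactor of $\kappa$ cannot be increased for $d=3$. Moreover, the literal one-sided version $K(c)\ge K_{DC}$ of (2) is false, so some modification was necessary.

***Critical temperature.*** As in DC, the critical value is obtained by setting $c=p$ (proofs in Appendix B).

**Theorem 2.** *For every $d\ge3$,*

$$\beta_c\le\beta_*:=\inf\{\beta>0:\ \Gamma(\beta,p)<d(1-p)\}.$$

*As $d\to\infty$, $\ \beta_*=\beta_p+\frac{14}3(2d)^{-6}+O(d^{-7})$.*

With the expansion of $\beta_p$ in [1], this reads

$$\frac1{2d\beta_c}\ge\frac1{2d\beta_*}=1-\frac1{2d}-\frac1{3d^2}-\frac{13}{24d^3}-\frac{979}{720d^4}-\frac{2109}{480d^5}+O(d^{-6}).$$

The last numerator is $2039$ for DC and $2009$ in the Fisher–Gaunt series. All earlier coefficients coincide. In three dimensions it pays to improve on Wick's rule.

**Theorem 3.** *On $\mathbb Z^3$, $\tanh\beta_c\le0.2224$. In particular $\beta_c<0.22618$.*

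***Numerical results.*** Table I compares the bounds with DC and with simulations. Theorem 3 removes about 40% of the gap between the computer-assisted bound of [8] and the Monte Carlo value. Our best bounds exceed the Monte Carlo values by about 2.0%, 0.34%, 0.06% and 0.016% for $d=3,4,5,6$. In each case they are closer than the Bethe, plaquette and loop-corrected Bethe approximations tabulated in [1].

| $d$ | $p$ | bound of [6] | $\kappa=0$ | $\beta_*$ | Theorem 3 | $\beta_p$ | Monte Carlo |
|---|---|---|---|---|---|---|---|
| 3 | 0.3405373 | 0.252732 | 0.230706 | 0.227892 | **0.226180** | 0.222223 | 0.221655 |
| 4 | 0.1932017 | 0.154934 | 0.150575 | **0.150205** | | 0.149862 | 0.149695 |
| 5 | 0.1351786 | 0.115631 | 0.114064 | **0.113986** | | 0.113946 | 0.113915 |
| 6 | 0.1047155 | 0.093081 | 0.092337 | **0.092313** | | 0.092304 | 0.092298 |

*Table I. Upper bounds on $\beta_c$ (rounded up, best in bold), the DC value [1], and numerical estimates [16]. For $p$ see [15]. The column $\kappa=0$ drops the last term of (3); for $d=3$ it is the closed-form bound of [8].*

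***Discussion.*** A Gaussian loop correction can be made one-sided at a relative cost of order $d^{-5}$, the order at which DC itself departs from the Fisher–Gaunt series.

The ingredients have clear precedents. Reflections in coordinate and diagonal planes are classical [10], and were combined to constrain the two-point function in [11]. Deriving moment inequalities from Lee–Yang zeros is due to Newman [12]. Lemma 6 uses the duplication argument of Lebowitz [13]. Statements 4–6 below are tools, for which no priority is claimed. The contribution is inequality (3) and the resulting bounds on $\beta_c$.

Table I suggests that $\beta_c<\beta_p$ for all $d\ge3$. We do not prove this, and we do not improve the lower bounds on $\beta_c$.

## Appendix A: General properties of the cavity field

### A.1 Known results

We use the following facts about Ising models with nonnegative pair couplings. Here $\sigma_X=\prod_{u\in X}\sigma_u$.

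* **Griffiths and Ginibre [17].** With fields $h\ge0$, $\langle\sigma_X\rangle\ge0$ and $\langle\sigma_X\sigma_Y\rangle\ge\langle\sigma_X\rangle\langle\sigma_Y\rangle$. If $|h'|\le h$ at every site, then $|\langle\sigma_X\rangle_{h'}|\le\langle\sigma_X\rangle_h$.
* **FKG [17].** Under a positive log-supermodular weight on the subsets of a finite set, decreasing functions are nonnegatively correlated.
* **Gaussian inequality [13,18].** At zero field, an even correlation is at most the sum over pairings of the products of pair correlations.
* **Lee–Yang [12].** In finite volume at zero field, $\langle\exp(h\sum_{u\in X}\sigma_u)\rangle\ne0$ whenever $\operatorname{Re}h\ne0$.
* **Sharpness [19].** For $\beta<\beta_c$, $G(u)=\langle\sigma_0\sigma_u\rangle$ decays exponentially.
* **Reflection positivity [10].** Let $\theta$ be the reflection in $\{u_1=0\}$ or in $\{u_1=u_2\}$. If $F$ is a local function of the spins in one closed half-space, then $\langle\bar F\,\theta F\rangle\ge0$.

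The last fact holds because, given the spins on the plane, the two halves of a centred box are independent mirror images. It therefore also holds in the *cavity state* $\langle\cdot\rangle_0$, the limit of free boxes with the origin deleted.

### A.2 Relation with the Gaussian field

Fix $z\ge d$. Put $\eta_u=z\sigma_u-\frac12\sum_{u'\sim u}\sigma_{u'}$ and $W(u)=\langle\eta_0\eta_u\rangle$, so that $\hat W=(z-C)^2\hat G$.

For $\tau\ge0$ let $f(k)=e^{\tau\cos k}/(2\pi I_0(\tau))$, where $I_0$ is the modified Bessel function. This is a probability density on $[-\pi,\pi]$. The mean $\mu=\int f\cos k\,dk$ increases from $0$ to $1$ with positive derivative in $\tau$. Define

$$\psi=\int\hat W(k)\prod_{j=1}^df(k_j)\,dk .$$

**Lemma 4.** *$\psi$ is a convex function of $\mu$.*

*Proof.* Denote $\mu$-derivatives by dots. By lattice symmetry,

$$\ddot\psi=d\int\hat W\,\ddot f(k_1)\prod_{j\ge2}f(k_j)\,dk+d(d-1)\int\hat W\,\dot f(k_1)\dot f(k_2)\prod_{j\ge3}f(k_j)\,dk .$$

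We show that both terms are nonnegative.

For the first, fix $k_\perp=(k_2,\dots,k_d)$ and let $U(n)=\sum_{u_\perp}W(n,u_\perp)e^{ik_\perp\cdot u_\perp}$, which is real and even. Apply reflection positivity in $\{u_1=0\}$ to finite sums

$$F=\sum_{a\ge1}\xi_a\sum_{u_\perp}e^{ik_\perp\cdot u_\perp}\eta_{(a,u_\perp)},$$

with $u_\perp$ in a box. Dividing by the volume of the box and letting it grow shows that $(U(a+b))_{a,b\ge1}$ is positive semidefinite.

By Hamburger's theorem, $U(n)=\int\lambda^{n-2}d\varrho(\lambda)$ for $n\ge2$, with $\varrho\ge0$. Exponential decay confines $\varrho$ to a compact subset of $(-1,1)$. The second derivative of $2\sum_{n\ge2}\lambda^{n-2}\cos nk_1$ with respect to $\cos k_1$ is

$$\frac{8(1-\lambda^2)}{(1+\lambda^2-2\lambda\cos k_1)^3}>0 .$$

Hence $\hat W$ is convex in $\cos k_1$.

Now $\ddot f/f$ is a quadratic polynomial in $\cos k$ with leading coefficient $\dot\tau^2>0$, and $\int\ddot f=\int\ddot f\cos k=0$. It therefore has two zeros in $(-1,1)$ and is negative between them. Subtract from $\hat W$ the affine function of $\cos k_1$ that agrees with it at these zeros. This leaves $\int\hat W\ddot f\,dk_1$ unchanged and makes its integrand nonnegative.

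For the second term, fix $k_3,\dots,k_d$ and let $U(a,b)$ be the Fourier transform of $W$ in the last $d-2$ coordinates. Let $\phi_a=\int f\cos ak\,dk$. Since $\dot\phi_0=0$ and $U$ is even in each argument,

$$\int\hat W\,\dot f(k_1)\dot f(k_2)\,dk_1dk_2=4\sum_{a,b\ge1}\dot\phi_a\dot\phi_b\,U(a,-b).$$

For $a\ge1$, the variable $\eta_{(a,0,u_\perp)}$ depends only on spins with $u_1\ge u_2$, and its diagonal reflection is $\eta_{(0,a,u_\perp)}$. As before, $(U(a,-b))_{a,b\ge1}$ is positive semidefinite, so the sum is nonnegative. ∎

**Proposition 5.** *One has $c\le p$. If $z\ge d$ solves $c_G(z)=c$, then*

$$\langle S^2\rangle\ge4dzc .\tag{4}$$

*Proof.* Let $d\nu=e^{-z\tau}I_0(\tau)^d\,d\tau$ on $[0,\infty)$ and

$$\Delta=\psi-(z-dc)(z-d\mu).$$

This is convex in $\mu$, and $z-d\mu=\int(z-C)\prod_jf(k_j)\,dk$. Integrating over $\tau$ first, by Tonelli's theorem for each of the two terms, gives

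$$\int\Delta\,d\nu=0,\qquad\int\tau\Delta\,d\nu=1-(z-dc)B(z).\tag{5}$$

Take $z=d$. Then $\hat W$ is continuous and vanishes at $k=0$, so $\Delta\to0$ as $\mu\to1$. By convexity $\Delta/(1-\mu)$ is nonincreasing. Since $\int\Delta\,d\nu=0$, there is a finite $\tau_0$ with $(\tau-\tau_0)\Delta\le0$ everywhere. Then (5) gives $d(1-c)B(d)\ge1$, that is, $c\le p$.

Since $c>0$, we can now choose $z$ with $c_G(z)=c$. Both integrals in (5) then vanish. Suppose that $\Delta<0$ at $\tau=0$. By convexity $\{\Delta<0\}$ is an interval $[0,\tau_0)$, and $\tau_0$ is finite by (5). This gives $\int(\tau-\tau_0)\Delta\,d\nu>0$, a contradiction. So $\Delta\ge0$ at $\tau=0$, which says

$$z^2-2dzc+\tfrac14\langle S^2\rangle=W(0)\ge(z-dc)z.\qquad∎$$

### A.3 Zeros of the cavity field

Let $E_k$ be the sum of $\langle\sigma_X\rangle_0$ over all sets $X$ of $k$ neighbours of the origin. Then

$$M(h):=\langle e^{hS}\rangle_0=\cosh^{2d}h\,\sum_{n=0}^dE_{2n}\tanh^{2n}h .\tag{6}$$

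Restoring the central spin gives

$$2dc=\frac{M'(\beta)}{M(\beta)},\qquad\langle S^2\rangle=\frac{M''(\beta)}{M(\beta)} .\tag{7}$$

By the theorems of Lee–Yang and Hurwitz, $M$ has only imaginary zeros. Every complex $s\notin(-\infty,0]\cup\{1\}$ equals $\tanh^2h$ for some $h$ with $\operatorname{Re}h\neq0$. The polynomial $\sum_nE_{2n}s^n$ is also positive at $0$ and $1$. Hence

$$\sum_nE_{2n}s^n=\prod_{j=1}^d(1+a_js),\qquad a_j\ge0 .$$

Thus $M=\prod_jM_j$ with $M_j=\cosh^2h+a_j\sinh^2h$. Each factor satisfies $M_j''=2\coth(2h)M_j'$. Put

$$c_j=\frac{M_j'(\beta)}{2M_j(\beta)}=t+\frac{1-t^2}{t}\,\pi_j,\qquad\pi_j=\frac{a_jt^2}{1+a_jt^2}.$$

By (7), $c$ is the average of the $c_j$. Since $E_2>0$, this gives $c>t$. Write the variance of the $c_j$ as $v(c-t)^2$. From $(\log M)''(\beta)=4\sum_j(c_j\coth2\beta-c_j^2)$ we obtain the exact identity

$$\frac{\langle S^2\rangle}{4dc}-dc=\coth2\beta-c-v\,\frac{(c-t)^2}c,\qquad v=\frac{\sum_{i<j}(\pi_i-\pi_j)^2}{(\sum_j\pi_j)^2}.\tag{8}$$

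### A.4 Proof of Theorem 1

By (4), the left side of (8) is at least $z-dc=1/(2K(c))$. It remains to show that $v\ge\kappa$.

There are two cavity pair correlations, $g=\langle\sigma_{e_1}\sigma_{e_2}\rangle_0$ and $g'=\langle\sigma_{e_1}\sigma_{-e_1}\rangle_0$. Diagonal reflection positivity with $F=\sigma_{e_1}-\sigma_{-e_2}$ gives $g'\le g$. Let $b=(2d-2)g+g'$, so that $E_2=db$.

The Gaussian inequality bounds $2E_4$ by a sum of products of pair correlations, taken over ordered couples of disjoint pairs. Subtracting the overlapping couples from $E_2^2$ gives

$$2E_4\le E_2^2-2db^2+d\big[(2d-2)g^2+g'^2\big].$$

The bracket is at most $gb$. Therefore

$$\frac{\sum_{i<j}(a_i-a_j)^2}{(\sum_ja_j)^2}=d-1-\frac{2dE_4}{E_2^2}\ge1-\frac gb\ge\frac{2d-3}{2d-2}.$$

To pass from $a_j$ to $\pi_j$, use $\pi_j\le t^2a_j$ and $\pi_i-\pi_j=t^2(a_i-a_j)(1-\pi_i)(1-\pi_j)$. For $i\ne j$,

$$(1-\pi_i)^2(1-\pi_j)^2\ge1-2\sum_l\pi_l=1-d(c-t)\sinh2\beta .$$

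This proves $v\ge\kappa$ when $\kappa\ge0$. When $\kappa<0$ it follows from $v\ge0$. ∎

### A.5 A four-spin inequality

**Lemma 6.** *In a finite zero-field ferromagnet, the joint law $P$ of four distinct spins satisfies*

$$P_{++++}\,P_{--++}\,P_{+-+-}\,P_{-++-}\le P_{+-++}\,P_{-+++}\,P_{+++-}\,P_{--+-}.\tag{9}$$

In words, the effective four-spin coupling is never positive. The zero-temperature limit is the minimum-cut inequality of [20].

*Proof.* Conditioning $(\sigma_3,\sigma_4)$ on $(+,+)$ or on $(+,-)$ produces fields $h$ or $h'$ on the remaining set of sites $\mathcal V$, with $|h'|\le h$. Inequality (9) says that the odds ratio $O$ of $(\sigma_1,\sigma_2)$ is at least as large for $h'$ as for $h$.

Take two independent copies with the same field, conditioned to disagree at sites 1 and 2. The conditional mean of $\sigma_1\sigma_2$ is $(O-1)/(O+1)$. The agreement set $A\subseteq\mathcal V\setminus\{1,2\}$ has weight $Z_A(h)Z_{\mathcal V\setminus A}(0)$, where $Z_A$ is the partition function on $A$ with doubled couplings and fields. The same holds for $h'$. Given $A$, the mean of $\sigma_1\sigma_2$ is a zero-field correlation $q(A)$ on $\mathcal V\setminus A$, which decreases with $A$.

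Interpolate between sets by multiplying couplings by $n_un_{u'}$ and fields by $n_u$, with $n\in[0,1]^{\mathcal V}$. At $n=1_A$ the partition function is $2^{|\mathcal V\setminus A|}Z_A$. For nonnegative fields, Griffiths' inequalities make the mixed second derivatives of its logarithm nonnegative. So the weight with field $h$ is log-supermodular.

By Ginibre's comparison, each first derivative of this logarithm is no larger for $h'$ than for $h$. So $R(A)=Z_A(h')/Z_A(h)$ decreases with $A$. FKG now gives

$$\mathbb E_{h'}[q]=\frac{\mathbb E_h[qR]}{\mathbb E_h[R]}\ge\mathbb E_h[q].\qquad∎$$

## Appendix B: Critical temperature of the homogeneous model

### B.1 Computation of $\beta_*$

Let $\beta<\beta_c$, and let $\kappa_p$ be the value of $\kappa$ at $c=p$. Then $\kappa_p\le\kappa<1$. Since $1/(2K(c))=z-dc\ge d(1-c)$, Theorem 1 gives

$$\coth2\beta-d+(d-1)c-\kappa_p\frac{(c-t)^2}c\ge0 .$$

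On $[t,p]$ the left side has $c$-derivative $d-1-\kappa_p(1-t^2/c^2)>0$. We may therefore replace $c$ by $p$, obtaining $\Gamma(\beta,p)\ge d(1-p)$. This holds for every $\beta<\beta_c$, so $\beta_c\le\beta_*$.

### B.2 The high-dimensional limit

Let $\varepsilon=1/(2d)$. The standard expansion $dB(d)=1+\varepsilon+3\varepsilon^2+O(\varepsilon^3)$ (see [7]) shows that, at $\beta=\beta_p$ and $c=p$,

$$t=\varepsilon+\varepsilon^2+O(\varepsilon^3),\qquad\delta:=p-t=\varepsilon^2+O(\varepsilon^3),\qquad\kappa t/p=1-2\varepsilon+O(\varepsilon^2).$$

At this point,

$$K_{DC}=\frac t{1-t^2}+\int_t^p\frac{2y^2\,dy}{(1-y^2)^2}=\frac t{1-t^2}+2t^2\delta+4t^4\delta+2t\delta^2+\tfrac23\delta^3+O(\varepsilon^7),$$

$$\frac1{2\Gamma}=\frac t{1-t^2-2t\delta-2\kappa t\delta^2/p}=\frac t{1-t^2}+2t^2\delta+4t^4\delta+2t\delta^2\,\frac{\kappa t}p+O(\varepsilon^7).$$

The difference is $\frac{14}3\varepsilon^6+O(\varepsilon^7)$.

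Regard $\Lambda=\Gamma(\beta,p)-d(1-p)$ as a function of $t$. By the definition of $\beta_p$, $1/(2K_{DC})=d(1-p)$ there, so $\Lambda(\tanh\beta_p)=\frac73\varepsilon^4+O(\varepsilon^5)$. Also $\Lambda'(t)=-1/(2t^2)+O(1)$ uniformly on $(0,p]$. For large $d$, therefore, $\Lambda$ decreases strictly on this interval and vanishes at $\tanh\beta_p+\frac{14}3\varepsilon^6+O(\varepsilon^7)$. This completes the proof of Theorem 2. ∎

### B.3 Three dimensions

Suppose that $t=0.2224$ and $\beta<\beta_c$. We derive incompatible bounds on $E_4$.

*Lower bound on $E_4$.* Proposition 5 and (7) give $M'\le6pM$ and $M''\ge6M'$ at $h=\beta$. After division by $\cosh^6\beta$, the coefficients of $E_k$ in $M$, $M'$ and $M''$ are respectively

$$t^k,\qquad kt^{k-1}+(6-k)t^{k+1},\qquad k(k-1)t^{k-2}+[6+2k(6-k)]t^k+(6-k)(5-k)t^{k+2}.$$

Use $p<0.340538$ [15], drop a nonnegative $E_6$ term from the first inequality, and round so as to weaken both:

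$$0.38773\,E_2+0.04009\,E_4\le0.70883,\tag{10}$$

$$0.18471\,E_2+0.37707\,E_4+0.05454\,E_6\ge0.52254.\tag{11}$$

Here $E_2=3(4g+g')$. The Gaussian inequality, $g'\le g$ and (10) give

$$E_6\le8g^3+6g^2g'+g'^3\le E_2^3/216<0.0283 .$$

So $0.18471E_2+0.37707E_4\ge0.52099$. Eliminating $E_4$ with (10) gives $E_2\le1.776$, and hence

$$4g+g'\le0.592,\qquad E_4>0.511 .\tag{12}$$

*Range of the pair correlations.* Apply reflection positivity in $\{u_1=0\}$ to $F=\sigma_{e_1}-\xi(\sigma_{e_2}+\sigma_{-e_2}+\sigma_{e_3}+\sigma_{-e_3})$ in the cavity state. Optimizing over $\xi$ gives

$$4g^2\le g'(1+2g+g').$$

If $g'<3g^2$, then (12) gives $g'<0.066$ and $2g+g'<1/3$, contradicting this inequality. Therefore

$$3g^2\le g'\le g,\qquad g<0.1345 .\tag{13}$$

*Upper bound on $E_4$.* Any four neighbours of the origin split into two pairs, with correlations $\alpha$ and $\gamma$, such that all four cross correlations equal $g$. Twelve quadruples have $(\alpha,\gamma)=(g',g)$ and three have $(g',g')$. If $w$ is the four-spin cavity correlation, then

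$$16P=1+\alpha\sigma_1\sigma_2+\gamma\sigma_3\sigma_4+g(\sigma_1+\sigma_2)(\sigma_3+\sigma_4)+w\,\sigma_1\sigma_2\sigma_3\sigma_4 .$$

Inequality (9) passes to infinite volume and simplifies to

$$(w-\alpha\gamma)(1+w^2-\alpha^2-\gamma^2)\le2g^2(1+w-\alpha-\gamma)^2 .$$

Lowering $w$ to any $w_0\in[0,w]$ preserves (9), because its left factors decrease and stay positive while its right factors increase. It follows that $w<w_0$ whenever

$$\Theta:=\alpha\gamma+\frac{2g^2(1+w_0-\alpha-\gamma)^2}{D}<w_0,\qquad D=1-\alpha^2-\gamma^2 .$$

For the twelve quadruples take $w_0=0.0338$. In the region $4g+g'\le0.592$ we have $D>0.64$. Thus $\partial\Theta/\partial g'\ge g(1-4g\cdot1.0338/0.64)>0$ by (13). It suffices to consider $g=0.1345-y$ and $g'=0.054+4y$, with $0\le y\le0.1345$. Expanding,

$$D(w_0-\Theta)\ge0.0001+0.089y-0.94y^2+22y^3-86y^4\ge0.0001+y\,(0.089-0.94y+10y^2)>0 .$$

For the other three take $w_0=0.035$. If $g'\le0.054$, then (13) gives

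$$\Theta\le g'^2+\frac{2g'(1.035-2g')^2}{3(1-2g'^2)} .$$

The right side increases on $[0,0.054]$ and is below $0.0341$ at the endpoint. Otherwise write $g'=0.054+4y$. Then $g\le0.1345-y$, and $g'\le g$ gives $0<y\le0.0161$. Expanding with this upper bound on $g$,

$$D(w_0-\Theta)\ge0.0007+0.53y-30y^2>0 .$$

Hence $E_4<12\cdot0.0338+3\cdot0.035=0.5106$, contradicting (12). So $\beta_c\le\operatorname{atanh}0.2224<0.22618$, which proves Theorem 3. ∎
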